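\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}

\begin{document}
\title{Exact Registration of I.I.D.\ Images over a Fixed Channel:
Transformation Groups Do Not Attain the Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a group of pixel permutations can be if its elements are to be recovered exactly from two images of $n$ pixels. The pixel pairs are i.i.d., with a fixed, known law on finite alphabets and mutual information $I>0$. Unstructured sets of $e^{nI-o(n)}$ permutations can be registered. We prove that groups of this size cannot: for some $c>0$ depending only on the law, the error probability of every decoder tends to one along every sequence of groups of order at least $e^{n(I-c)}$. We also locate the best rate of a group to within $0.53$ bits per pixel. It is strictly greater than half the cycle mutual information, exceeds that value by at most $\frac13\log 3$, and can be an arbitrarily small fraction of $I$. For commutative groups, under an explicit condition on the channel, we determine the optimal log-size up to $O(\log n)$.
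\end{abstract}

\section{Introduction}

To register two images is to find the transformation that puts their pixels in correspondence. The need arises whenever one scene is recorded by different sensors or at different times, and a standard criterion for the task is mutual information \cite{ViolaW1997}. The candidate transformations are usually taken to form a group. This paper shows that the group property limits how many transformations can be told apart.

Raman and Varshney \cite{RamanV2017,RamanV2020} model the images as $n$ i.i.d.\ pixel pairs and the transformations as a commutative group of $M$ permutations. For $M$ polynomial in $n$, and under a further technical hypothesis, \cite[Cor.~1]{RamanV2020} states that a Feinstein decoder has error probability at most $\epsilon$ if
\begin{equation}\label{eq:source}
(1-\gamma_n)\,nI\ \ge\ \sqrt{nV}\,Q^{-1}(\epsilon)+3\log M+O(1).
\end{equation}
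Here $I$ and $V$ are the mean and variance of the information density, $Q$ is the Gaussian tail function, and $\gamma_n$ bounds the fraction of pixels fixed by a nontrivial transformation. The converse is left open there. The analogy with channel coding \cite{PolyanskiyPV2010} suggests that \eqref{eq:source} can be improved until well-chosen transformations number $e^{nI-o(n)}$. For a fixed channel, $\log M$ competes with $nI$ only when $M$ is exponential in $n$, so this is the regime that we study.

Sharp thresholds are known for particular groups, for instance for cyclic shifts in Gaussian noise \cite{CifuentesL2026}. The result closest to ours is the database alignment theorem of Cullina, Mittal and Kiyavash \cite{CullinaMK2018}. It says that the group permuting the rows of an array can be registered at rates $\frac1n\log M$ up to $J/2$, and no further, where $J$ is the cycle mutual information. The rate $I$ is reached if a vanishing fraction of the rows may be misplaced \cite{ShiraniGE2019}. In coding theory such residual errors are removed by an outer code at no cost in rate, so one might expect a better group to reach $I$ with exact recovery.

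Codes over a prescribed group can fall short of capacity \cite{Ahlswede1971,ComoF2009}, and commutators restrict the distance of nonabelian group codes \cite{Forney1992,InterlandoPE1996}. In our problem neither the group nor its action is prescribed. For general permutation groups, Kempe, Pyber and Shalev \cite{KempePS2007} bound the order in terms of the least number of points moved by a nontrivial element. This does not by itself bound the registration rate, since that number may grow arbitrarily slowly in a reliable group. Babai and Pyber \cite{BabaiP1994} show that groups without large alternating composition factors have exponentially many orbits on subsets, which limits such groups for noiseless binary images. We know of no earlier converse below $I$ that applies to all groups.

We prove that for every law with $I>0$ and every $\epsilon\in(0,1)$, the lower and upper limits of the best rate of a group satisfy
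\begin{equation}\label{eq:main}
\frac J2\ <\ \underline R(\epsilon)\ \le\ \overline R(\epsilon)\ \le\ \min\Big\{\frac J2+\frac13\log3,\ I-c\Big\},
\end{equation}
where $c>0$ depends only on the law. Thus the channel coding limit is out of reach for groups on every channel, already in the first-order term. Row permutations are never optimal, but no group gains more than $0.53$ bits per pixel over them. For commutative groups and a class of channels that includes $8$-bit images with ten percent symmetric noise, we find the exact first- and second-order terms.

Sec.~\ref{sec:model} gives the model. Sec.~\ref{sec:ach} collects properties of the optimal decoder and proves the first inequality in \eqref{eq:main}. Sec.~\ref{sec:structure} shows that the order of a registrable group is accounted for by a nilpotent subgroup and by row permutations of disjoint arrays. Sec.~\ref{sec:converse} derives the converses from this decomposition and treats commutative groups. Sec.~\ref{sec:conclusion} lists what remains open.

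\section{System Model}\label{sec:model}

Let $P$ be a law on a finite set $\mathcal X\times\mathcal Y$, with marginals $P_X,P_Y$ of full support, and let $\bar P=P_X\times P_Y$. Throughout, $P$ is fixed, known to the decoder, and different from $\bar P$. Logarithms are natural unless bits are specified.

The aligned images are $\bfZ=(\bfX,\bfY)\sim P^n$. A permutation $g\in\Sym(n)$ acts on the second image: $g(\bfx,\bfy)=(\bfx,g\bfy)$, where $(g\bfy)_{g(i)}=y_i$. The decoder observes $g\bfZ$, with $g$ uniform on a known set $\Pi\subseteq\Sym(n)$, and must output $g$. In \cite{RamanV2020} both images are transformed by independent uniform elements of a group. Only the relative transformation is then identifiable, and its recovery is the present problem.

The maximum likelihood (ML) decoder is optimal. Its success and error probabilities are
\begin{equation}\label{eq:Pc}
P_c(\Pi)=\frac1{|\Pi|}\sum_{\bfz}\max_{g\in\Pi}P^n(g^{-1}\bfz),\qquad P_e(\Pi)=1-P_c(\Pi).
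\end{equation}
Our converses therefore also apply to universal decoders.

\begin{defn}
For $\epsilon\in(0,1)$, let $M^*(n,\epsilon)$ be the largest order of a group $G\le\Sym(n)$ with $P_e(G)\le\epsilon$. Let $M^*_{\rm com}(n,\epsilon)$ be the same maximum over commutative groups. The lower and upper limits of $\frac1n\log M^*(n,\epsilon)$ are denoted $\underline R(\epsilon)$ and $\overline R(\epsilon)$.
\end{defn}

\begin{defn}
We use the following terms for permutation groups.
\begin{itemize}
\item The \emph{support} of a permutation is the set of pixels that it moves. The stabilizer of a pixel $x$ is $G_x$, and the pointwise stabilizer of a set $\Gamma$ is $G_{(\Gamma)}$. If $\Gamma$ is invariant, $G^\Gamma$ is the group induced on it.
\item A $t\times w$ \emph{array} is a set of pixels labelled by $[t]\times[w]$. Its \emph{row group} consists of the maps $(a,u)\mapsto(\tau(a),u)$, with $\tau$ in the alternating group $\Alt(t)$. These maps fix all pixels outside the array.
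\item A group is \emph{$\lambda$-sparse} if, for every $s$, each family of nonidentity elements with pairwise disjoint supports of size at most $s$ has at most $e^{\lambda s}$ members.
\end{itemize}
\end{defn}

\section{Channel-Aware Registration over Groups}\label{sec:ach}

\subsection{Information Measures}

The information density is $\imath=\log(P/\bar P)$, and $I=\expect{\imath(X,Y)}>0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the squared singular values of the matrix $\Sigma=(\sqrt{P(x,y)})_{x,y}$. They sum to one. Put
\[
E_\ell=-\frac1\ell\log\sum_i\sigma_i^\ell,\qquad J=2E_2 .
\]
The quantity $J$ is the order-two \emph{cycle mutual information} of \cite{CullinaMK2018}. Since $P\ne\bar P$, we have $\sigma_2>0$. Testing $\Sigma$ against the unit vectors $\sqrt{P_X}$ and $\sqrt{P_Y}$ gives $\sqrt{\sigma_1}\ge\mathbb E[e^{-\imath/2}]\ge e^{-I/2}$. Hence
\begin{equation}\label{eq:E}
0=E_1<E_2=J/2<E_3<\cdots<I .
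\end{equation}

For a group $H\le\Sym(b)$ and $\bfZ\sim P^b$, let $\mu_H$ be the law of $h\bfZ$ with $h$ uniform on $H$. Define
\[
\jmath_H=\log\frac{P^b}{\mu_H},\qquad C(H)=\expect{\jmath_H(\bfZ)},\qquad \Delta(H)=D(\mu_H\|\bar P^b).
\]
Then $\jmath_H\le\log|H|$, and $C(H)$ is the mutual information between $h$ and $h\bfZ$. Both $\mu_H$ and $\bar P^b$ are $H$-invariant, so
\begin{equation}\label{eq:deficit}
\Delta(H)=\expect{\log\frac{\mu_H(\bfZ)}{\bar P^b(\bfZ)}}=bI-C(H).
\end{equation}
Thus $\Delta(H)$ is the part of the dependence between the images that carries no information about the transformation.

\subsection{The Maximum Likelihood Decoder}

We begin with four elementary facts. The last is the usual change-of-measure converse, as in \cite{PolyanskiyPV2010}.

\begin{lemma}\label{lem:basic}
Let $H\le G\le\Sym(n)$.
\begin{enumerate}
\item[(a)] $P_c(G)\le P_c(H)\le|G:H|\,P_c(G)$.
\item[(b)] Deleting pixels fixed by $G$ does not change $P_c(G)$, and $P_c$ is multiplicative over direct products of groups with disjoint supports.
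\item[(c)] If $\mathcal E$ is the event that $P^n(g\bfZ)\ge P^n(\bfZ)$ for some $g\in G\setminus\{1\}$, then $\frac12\prob{\mathcal E}\le P_e(G)\le\prob{\mathcal E}$.
\item[(d)] For every $G$-invariant law $\mu$ and real $\delta$, we have $P_c(G)\le\prob{P^n(\bfZ)>e^\delta\mu(\bfZ)}+e^\delta/|G|$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In \eqref{eq:Pc}, the maximum over $G$ is at least the maximum over $H$, and at most the sum of the maxima over the cosets of $H$. This gives (a). The sum in \eqref{eq:Pc} factorizes over disjoint supports, which gives (b). With uniform tie-breaking, ML is correct outside $\mathcal E$, and is correct with probability at most $\frac12$ on $\mathcal E$. This gives (c). For (d), sum over $\bfz$ the inequality
\[
\max_{g\in G}P^n(g\bfz)\le e^\delta\mu(\bfz)+\sum_{g\in G}P^n(g\bfz)\,\mathbf 1\{P^n(g\bfz)>e^\delta\mu(g\bfz)\}.
\]
\end{IEEEproof}

The probability of confusing two transformations depends on cycle lengths. The upper bound below is from \cite[Lems.~1 and 2]{CullinaMK2018}.

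\begin{lemma}\label{lem:pair}
Let $g\in\Sym(w)$ have $w_\ell$ pixels on cycles of length $\ell$, and put $\beta(g)=\exp(-\sum_\ell w_\ell E_\ell)$. Then
\[
\prob{P^w(g\bfZ)\ge P^w(\bfZ)}\le\beta(g).
\]
If no cycle is longer than $B$, this probability is at least $\frac14e^{-wI-a\sqrt w}$, where $a$ depends only on $P$ and $B$.
\end{lemma}
\begin{IEEEproof}
Draw an $\ell$-cycle as a $2\ell$-gon whose vertices are alternately pixels of $\bfx$ and of $\bfy$, and whose edges are alternately the pairs matched in $\bfz$ and in $g\bfz$. The sum $\sum_\bfz\sqrt{P^w(\bfz)P^w(g\bfz)}$ factorizes over these polygons, each of which contributes $\mathrm{tr}((\Sigma\Sigma^T)^\ell)=e^{-\ell E_\ell}$. So the sum equals $\beta(g)$, and Markov's inequality gives the upper bound.

Consider the law $\nu(\bfz)=\sqrt{P^w(\bfz)P^w(g\bfz)}/\beta(g)$. Under $\nu$, the variable $L=\log(P^w(g\bfz)/P^w(\bfz))$ is a sum of independent bounded terms, one for each polygon. Reflecting a polygon about a vertex preserves $\nu$ and exchanges the two kinds of edges, so each term is symmetric. Symmetry and Chebyshev's inequality give $\nu(0\le L\le2a\sqrt w)\ge\frac14$ for a suitable $a$. Now use $P^w=\beta(g)e^{-L/2}\nu$ on the support of $\nu$, and $\beta(g)\ge e^{-wI}$, which follows from \eqref{eq:E}.
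\end{IEEEproof}

\subsection{Achievability Arguments}

Without the group property, standard random coding reaches $I$. We include the argument as a benchmark.

\begin{lemma}\label{lem:sets}
For $0<R<I$ there are sets $\Pi_n\subseteq\Sym(n)$ of size $\lceil e^{nR}\rceil$ with $P_e(\Pi_n)\to0$.
\end{lemma}
\begin{IEEEproof}
Draw the permutations independently and uniformly. They are distinct with probability $1-o(1)$. Accept a candidate if the pair that it aligns has total information density above $\delta=n(R+I)/2$. The true candidate is accepted with probability $1-o(1)$.

Let $r=|\mathcal Y|$. With probability $1-o(1)$, the type class of $\bfY$ has $P_Y^n$-measure at least $(n+1)^{-r-1}$. A false candidate produces a uniform element of that class. On this event its aligned pair therefore has mass function at most $(n+1)^{r+1}\bar P^n$, and it is accepted with probability at most $(n+1)^{r+1}e^{-\delta}$. A union bound completes the proof.
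\end{IEEEproof}

Row permutations are limited to the rate $J/2$ by exchanges of two rows. We do better by placing a code inside each row.

\begin{theorem}\label{thm:ach}
There is $R>J/2$ such that $\underline R(\epsilon)\ge R$ for all $\epsilon\in(0,1)$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:E}, there are a prime $p\ge3$ and $\delta<1-1/p$ with $\delta E_3>J/2$. Fix a small $R_0\in(0,J/2)$. For large $w$ divisible by $p$, the Gilbert--Varshamov bound gives a linear code in $\mathbb F_p^{w/p}$ of relative distance at least $\delta$ and size $e^{wR_0+O(1)}$. Let each coordinate shift its own $p$ pixels cyclically. This gives a group $H\le\Sym(w)$. Fix $R$ with
\[
J/2<R<\min\{J/2+R_0/2,\ \delta E_3\}.
\]
Given $n$, take the least such $w$ with $we^{wR}/|H|\ge n$, and put $t=\lfloor n/w\rfloor$. Then $w=\Theta(\log n)$ and $wR-O(1)\le\log(t|H|)\le wR$. Let $G=H\wr\Sym(t)$ act on a $t\times w$ array, by applying an element of $H$ to each row and then permuting the rows. By Stirling's formula, $\log|G|=nR-o(n)$.

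Every element of $G$ is a product of disjoint labelled cycles, each consisting of a cycle of $\ell\ge1$ rows and $\ell$ labels in $H$. There are at most $(t|H|)^\ell$ labelled cycles of length $\ell$. If $\ell\ge3$, or if the product of the labels is not $1$, then at least $\delta\ell w$ pixels lie on cycles of length at least three, so $\beta\le e^{-\delta\ell wE_3}$. The other nontrivial labelled cycles have $\ell=2$ and $\beta=e^{-wJ}$, and there are at most $t^2|H|$ of them. The sum of $\beta$ over all nontrivial labelled cycles is therefore at most
\[
s=\frac{e^{w(2R-J)}}{|H|}+\sum_{\ell\ge1}e^{-\ell w(\delta E_3-R)}=o(1).
\]
Since $\beta$ is multiplicative over disjoint supports, Lems.~\ref{lem:basic}(c) and \ref{lem:pair} give $P_e(G)\le\sum_{g\ne1}\beta(g)\le e^s-1=o(1)$.
\end{IEEEproof}

\section{Registrable Groups: Reduction to Arrays}\label{sec:structure}

We now show that every registrable group resembles the construction just given. Reliability enters this section only through sparsity.

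\begin{lemma}\label{lem:sparse}
If $P_e(G)\le\epsilon<1$, then $G$ is $\lambda$-sparse for some $\lambda$ depending only on $\epsilon$ and $r=|\mathcal Y|$.
\end{lemma}
\begin{IEEEproof}
If $g\neq1$ moves at most $s$ pixels, then $\bfY$ is constant on them with probability at least $r^{-s}$. By Lem.~\ref{lem:basic}(c), $P_c(\langle g\rangle)\le1-r^{-s}/2$. Given $k$ such elements with disjoint supports, Lem.~\ref{lem:basic}(a),(b) gives $1-\epsilon\le(1-r^{-s}/2)^k$. Hence $k\le2r^s\log\frac1{1-\epsilon}$.
\end{IEEEproof}

We use four published facts. The cited proofs of (F1) and (F4) rely on the classification of finite simple groups.
\begin{enumerate}
\item[(F1)] A primitive subgroup of $\Sym(t)$ that does not contain $\Alt(t)$ has order less than $50\,t^{\sqrt t}$ \cite[Cor.~1.1]{Maroti2002}.
\item[(F2)] For large $t$, a proper subgroup of $\Alt(t)$ of index less than $\binom t2$ is the stabilizer of a point \cite[Thm.~5.2A]{DixonM1996}.
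\item[(F3)] For $t\ge5$, a subgroup of $\Alt(t)^m$ that projects onto every factor is isomorphic to $\Alt(t)^k$ for some $k$; see \cite[Lem.~10]{KempePS2007}.
\item[(F4)] Let $L$ be a permutation group with orbits of size at most $s$, and let $\phi:L\to\Alt(t)$ be onto, with $t>\max\{8,2+\log_2s\}$. If $U=\{x:\phi(L_x)=\Alt(t)\}$, then $\phi(L_{(U)})=\Alt(t)$. This is Babai's unaffected stabilizer theorem \cite[Thm.~1.3.1(a)]{Babai2016}.
\end{enumerate}

\subsection{Groups with Small Orbits}

The Fitting subgroup of a finite group is its largest nilpotent normal subgroup. The proof below uses commutators to shrink supports, as is familiar for group codes \cite{Forney1992,InterlandoPE1996}. The product of the orders of two commuting subgroups is the quantity studied in \cite{ChermakD1989}, and the first bound in \eqref{eq:nil} is due to Dixon \cite{Dixon1967}.

\begin{lemma}\label{lem:small}
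Every nilpotent $H\le\Sym(b)$, with centre $\zeta(H)$, satisfies
\begin{equation}\label{eq:nil}
|H|\le2^{b-1},\qquad|H|\,|\zeta(H)|\le3^{2b/3}.
\end{equation}
Further, let $K\le\Sym(n)$ have orbits of size at most $B$, and suppose that each nonidentity element acts nontrivially on at least $d\ge2$ orbits. Then the Fitting subgroup $N$ of $K$ satisfies
\[
|N|\le3^{n/3},\qquad\log|K:N|\le\frac nd\,\log_2B\cdot\log B!\,.
\]
\end{lemma}
\begin{IEEEproof}
We prove \eqref{eq:nil} by induction on $b$. The group $H$ embeds in the product of the groups induced on its orbits, and $\zeta(H)$ embeds in the product of their centres. So assume that $H$ is transitive and $b\ge2$. The centre has order $z\ge2$ and acts regularly on each of its $m=b/z$ orbits. A regular commutative group is its own centralizer, so the subgroup of $H$ preserving each of these orbits has order at most $z^m$. By induction, $|H|\le z^m2^{m-1}$. As $2z\le2^z$, this is at most $2^{b-1}$. As $2\le z\le3^{z/3}$, we also get $|H|z\le z^{2m}\le3^{2b/3}$.

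Let $\Omega_1,\Omega_2,\ldots$ be the orbits of $K$. Let $U_j$ be the group induced on $\Omega_j$ by the elements of $N$ that are trivial on all $\Omega_i$ with $i<j$. Define $U_j'$ likewise with $i>j$. Then $|N|=\prod_j|U_j|=\prod_j|U_j'|$. A commutator of two elements, one of each kind, is supported on $\Omega_j$ and is therefore trivial. So $U_j$ commutes with $U_j'$, and $U_j\cap U_j'$ is central in the nilpotent group $U_jU_j'$. By \eqref{eq:nil},
\[
|U_j|\,|U_j'|=|U_jU_j'|\,|U_j\cap U_j'|\le3^{2|\Omega_j|/3}.
\]
Multiplying over $j$ gives $|N|\le3^{n/3}$.

To bound the index, start with $L=K$ and write $L_j=L_{(\Omega_j)}$. Call $i$ and $j$ linked if $L_iL_j\ne L$. This symmetric relation says that $L_j$ induces a proper subgroup of $L^{\Omega_i}$. As long as some $j$ is linked to at least $d$ indices, replace $L$ by $L_j$. Each replacement has index at most $B!$. It lowers $\sum_i\log_2|L^{\Omega_i}|$, initially at most $n\log_2B$, by at least $d$. So the final $L$ is normal in $K$ and has index within the stated bound.

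It remains to show that this $L$ is nilpotent. Assume $L\ne1$, fix $j$, and let $i_1,\ldots,i_l$ be the indices not linked to $j$. An element of $L$ that is trivial on these orbits acts on fewer than $d$ orbits, so it is the identity. Hence $l\ge1$, and the iterated commutator $[L_{i_1},\ldots,L_{i_l}]$, which lies in every $L_{i_a}$, is trivial. Each $L_{i_a}$ induces all of $L^{\Omega_j}$. So the lower central series of $L^{\Omega_j}$ terminates. This holds for every $j$, and hence $L$ is nilpotent.
\end{IEEEproof}

\subsection{Alternating Quotients and Row Groups}

Next we show that a large alternating quotient is realized by row permutations that move nothing else.

\begin{lemma}\label{lem:rows}
Let $t$ exceed a suitable absolute constant. Let $L\le\Sym(n)$ have orbits of size at most $t^{3/2}$, and let $\phi:L\to\Alt(t)$ be onto. Then $D=\{x:\phi(L_x)\ne\Alt(t)\}$ can be labelled as a nonempty array with $t$ rows, so that $L$ permutes the rows through $\phi$ and contains the row group of $D$.
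\end{lemma}
\begin{IEEEproof}
The index of $\phi(L_x)$ is at most $t^{3/2}$. By (F2), for $x\in D$ this group is the stabilizer of a point $a\in[t]$. Let $D_a$ be the set of pixels that give $a$. Then $gD_a=D_{\phi(g)(a)}$ for $g\in L$. So the sets $D_a$ have a common size $w$, which is positive by (F4).

Let $T\subseteq[t]$ have size at least $t/3$, and apply (F4) to $\phi^{-1}(\Alt(T))$. Every pixel $x$ outside $D_T=\bigcup_{a\in T}D_a$ has $\phi(L_x)\supseteq\Alt(T)$. Hence every even permutation of $T$ is the image of an element of $L$ supported on $D_T$.

Choose such sets $T_1\ni1$ and $T_2\ni2$ with $T_1\cap T_2=\{3\}$. For $j=1,2$, choose $g_j\in L$ supported on $D_{T_j}$ with $g_jD_3=D_j$. Let $\tau_j\in\Sym(n)$ exchange $x$ and $g_jx$ for each $x\in D_3$ and fix all other pixels. Then $g_1$ agrees with $\tau_1$ on the support of $g_2$, and $g_2$ agrees with $\tau_2$ on the support of $\tau_1$. Therefore
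\[
g_1g_2g_1^{-1}g_2^{-1}=\tau_1g_2\tau_1g_2^{-1}=\tau_1\tau_2\tau_1\tau_2 .
\]
This element of $L$ is a product of $w$ disjoint $3$-cycles, and it permutes $D_1,D_2,D_3$ cyclically. Label these three rows so that the $3$-cycles are the columns. Then $L$ contains the row permutation $(1\,2\,3)$.

For $a>3$, choose $h_a\in L$ supported on $D_{\{3,\ldots,t\}}$ with $h_aD_3=D_a$, and label $h_a(3,u)$ as $(a,u)$. Conjugation by $h_a$ gives the row permutation $(1\,2\,a)$. These $3$-cycles generate the row group.
\end{IEEEproof}

\subsection{The Decomposition}

The next theorem splits a group along its block systems and treats alternating factors separately, following the strategy of \cite{KempePS2007}. Sparsity lets us discard arrays that overlap.

\begin{theorem}\label{thm:structure}
For all $\lambda,\eta>0$ there is $B$ such that the following holds for every $w_0$ and all sufficiently large $n$. Each $\lambda$-sparse $G\le\Sym(n)$ contains a nilpotent subgroup $N$, and the row groups of a possibly empty family of pairwise disjoint $t_j\times w_j$ arrays, such that:
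\begin{enumerate}
\item[(a)] $N$ has orbits of size at most $B$, and $|N|\le3^{n/3}$;
\item[(b)] $t_j\ge5$ and $w_j\ge w_0$, the row groups normalize $N$, and $N$ maps every row to itself;
\item[(c)] $\log|G|\le\log|N|+\sum_jt_j\log t_j+\eta n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $\Lambda=3\lambda+4$ and $\xi=\min\{\frac12,\frac\eta{8\Lambda}\}$. We take $B$ large in terms of $\xi$ and $\eta$, and then $s_0$ large in terms of $B$, $\eta$ and $w_0$. There will be four losses in $\log|G|$, each at most $\eta n/4$.

\emph{1) Small supports.} Take a maximal family of nonidentity elements with disjoint supports of size at most $s_0$, and let $F$ be the union of the supports. Then $|F|\le s_0e^{\lambda s_0}$. Replace $G$ by $G_{(F)}$, at a loss of at most $|F|\log n\le\eta n/4$. The group is still $\lambda$-sparse, and every nonidentity element now moves more than $s_0$ pixels.

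\emph{2) A normal series.} In each orbit, choose a maximal chain of invariant partitions, from the singletons to the whole orbit. A step of a chain merges blocks of size $b$, in groups of $t\ge2$, into blocks of size $s=bt$. By maximality, the stabilizer of a new block acts primitively on the $t$ old blocks in it.

Number the steps of all the chains in nondecreasing order of $s$, and write $b_i,t_i,s_i$ for the parameters of step $i\ge1$. Let $K_i\trianglelefteq G$ consist of the elements that preserve every block present after $i$ steps. These groups increase from $K_0=1$ to $G$. The orbits of $K_i$ have size at most $s_i$, and $K_i/K_{i-1}$ embeds in the product of the primitive groups of the new blocks. Let $K$ be the term reached after all steps with $s_i\le B$.

Call a later step \emph{heavy} if $b_i\le t_i^\xi$ and its primitive group contains $\Alt(t_i)$, and \emph{light} otherwise. In a light step, either $t_i<s_i^{1/(1+\xi)}$ or (F1) applies. In both cases the primitive group has log-order at most $s_i^{1-\xi/2}$, because $B$ is large. So a light step in an orbit $O$ has $\log|K_i:K_{i-1}|\le|O|s_i^{-\xi/2}$.

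A heavy step has $t_i\ge B^{2/3}$. Let $K_i^+\trianglelefteq G$ consist of the elements of $K_i$ that induce an even permutation of the old blocks in every new block. Then $\log|K_i:K_i^+|\le(|O|/s_i)\log2\le|O|s_i^{-\xi/2}$. As $K_i$ is normal, it induces either the trivial group in every new block or at least $\Alt(t_i)$ in every new block. By (F3), $K_i^+/K_{i-1}\cong\Alt(t_i)^{k_i}$ for some $k_i\ge0$.

Block sizes at least double along a chain, so the terms $|O|s_i^{-\xi/2}$ sum to at most $n\sum_{a\ge0}(2^aB)^{-\xi/2}\le\eta n/4$. Hence
\begin{equation}\label{eq:heavy}
\log|G|\le\log|K|+\sum_{i\ \rm heavy}k_it_i\log t_i+\eta n/4 .
\end{equation}
From now on we ignore heavy steps with $k_i=0$.

\emph{3) The arrays of one heavy step.} Apply Lem.~\ref{lem:rows} to the $k_i$ coordinate maps $\phi:K_i^+\to\Alt(t_i)$. This gives $k_i$ arrays whose row groups lie in $G$ and whose rows are preserved by $K_{i-1}$. The arrays are disjoint. Indeed, $K_i^+$ permutes their rows independently, so a pixel in two of them would have a $K_i^+$-orbit of size at least $t_i^2>s_i$.

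The kernels of the coordinate maps are the maximal normal subgroups of $K_i^+$ containing $K_{i-1}$. The kernels of the actions in the individual new blocks are among them. These intersect in $K_{i-1}$, so they are all of them. Thus $G$ permutes the kernels transitively. An array is determined as a set by its kernel, so $G$ also permutes the arrays transitively. They therefore have a common width $w_i$, and their union $D^{(i)}$ is $G$-invariant.

The arrays carry $k_i\lfloor t_i/3\rfloor$ disjoint $3$-cycles of rows, each moving $3w_i$ pixels. Hence $3w_i>s_0$, which gives $w_i\ge w_0$. By sparsity, $|D^{(i)}|=k_it_iw_i\le4w_ie^{3\lambda w_i}\le e^{\Lambda w_i}$. In particular,
\begin{equation}\label{eq:orbit}
\log|Gx|\le\Lambda w_i\qquad\text{for all }x\in D^{(i)}.
\end{equation}
We view the $i$th term of the sum in \eqref{eq:heavy} as a charge of $(\log t_i)/w_i$ on each pixel of $D^{(i)}$.

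\emph{4) Overlaps between steps.} Let $i_1<\dots<i_l$ be the heavy steps whose arrays contain a given pixel $x$. In each of them, $K_{i-1}$ keeps $x$ in its row, whereas $K_i^+$ is transitive on the rows. So $|K_ix|\ge t_i|K_{i-1}x|$, and
\[
t_{i_1}\cdots t_{i_l}\le|K_{i_l}x|\le s_{i_l}\le t_{i_l}^{1+\xi}.
\]
It follows that $\sum_{a<l}\log t_{i_a}\le\xi\log t_{i_l}\le\xi\log|Gx|$. By \eqref{eq:orbit},
\begin{equation}\label{eq:overlap}
\sum_{a<l}\frac{\log t_{i_a}}{w_{i_a}}\le\Lambda\xi .
\end{equation}
Discard step $i$ if $D^{(i)}$ meets $D^{(i')}$ for some heavy $i'>i$. Applying \eqref{eq:overlap} at a common pixel shows that a discarded step charges at most $\Lambda\xi$ per pixel. At any pixel, the steps other than the last charge at most $\Lambda\xi$ in total, and so does the last if it is discarded. The loss is thus at most $2\Lambda\xi n\le\eta n/4$. The remaining arrays are pairwise disjoint, and they form our family.

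\emph{5) The nilpotent part.} Let $N$ be the Fitting subgroup of $K$. It is normal in $G$, and it preserves every row because $K$ does. Apply Lem.~\ref{lem:small} with $d=\lfloor s_0/B\rfloor$. For large $s_0$ it gives $|N|\le3^{n/3}$ and $\log|K:N|\le\eta n/4$. Adding the four losses proves (c).
\end{IEEEproof}

\section{Converse Arguments}\label{sec:converse}

\subsection{A Bound Within a Constant}

We use the database alignment converse \cite[Thm.~2]{CullinaMK2018}. In our notation, if $t,w\to\infty$ and $wJ\le(2-\Omega(1))\log t$, then the group of all $t!$ row permutations of a $t\times w$ array has $P_c\to0$. The row group has index two in this group. So Lem.~\ref{lem:basic}(a) gives the following. For all $\eta>0$ and $\epsilon<1$ there is $w_0$ such that, if $P_e(G)\le\epsilon$ and $G$ contains the row group of a $t\times w$ array with $w\ge w_0$, then
\begin{equation}\label{eq:cmk}
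\log t\le w(J/2+\eta).
\end{equation}

\begin{theorem}\label{thm:constant}
For every $\epsilon\in(0,1)$, we have $\overline R(\epsilon)\le J/2+\frac13\log3$.
\end{theorem}
\begin{IEEEproof}
Let $P_e(G)\le\epsilon$. By Lem.~\ref{lem:sparse}, Thm.~\ref{thm:structure} applies for large $n$. The arrays are disjoint, so $\sum_jt_jw_j\le n$. With \eqref{eq:cmk}, this gives $\log|G|\le\frac n3\log3+n(J/2+\eta)+\eta n$. Let $\eta\to0$.
\end{IEEEproof}

For weak channels this bound exceeds $I$. To obtain a gap on every channel, we must measure the information that the nilpotent part leaves unused.

\subsection{Nilpotent Groups}

We first show that nilpotent groups lose a fixed amount per pixel, however large their orbits are. The proof accumulates Gaussian correlations over many scales. A related mechanism appears in correlation detection for trees \cite{GanassaliMS2024}.

\begin{lemma}\label{lem:deficit}
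There is $c_0\in(0,I)$, depending only on $P$, such that $\Delta(H)\ge c_0b$ for every $b$ and every transitive nilpotent $H\le\Sym(b)$.
\end{lemma}
\begin{IEEEproof}
The functional $\Delta$ is additive over direct products on disjoint sets of pixels. If $H\le H'$, then
\begin{equation}\label{eq:index}
\Delta(H)-\log|H':H|\le\Delta(H')\le\Delta(H).
\end{equation}
The left inequality follows from \eqref{eq:deficit} and $\mu_{H'}\ge\mu_H/|H':H|$. The right one is data processing. Data processing also gives
\begin{equation}\label{eq:invariant}
\Delta(H)\ge I\big(u(\bfX);v(\bfY)\big)\quad\text{for any function $u$ and any $H$-invariant function $v$.}
\end{equation}
Choose $f(X)$ and $f'(Y)$ with mean zero, variance one and correlation $\rho\ne0$. Taking $u=\sum_if(X_i)$ and $v=\sum_if'(Y_i)$ shows that $\Delta(H)>0$ for each $H$.

A primitive nilpotent group is cyclic of prime order. A maximal chain of block systems therefore embeds $H$ in an iterated wreath product $W_m$, where $W_0$ acts on one pixel and $W_j=W_{j-1}\wr\ints_{p_j}$ for primes $p_j$. Put $b_j=p_1\cdots p_j$ and $\Delta_j=\Delta(W_j)$. By \eqref{eq:index}, it suffices to bound $\Delta_m/b_m$ away from zero over all finite sequences of primes.

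Again by \eqref{eq:index}, $\Delta_i\ge p_i\Delta_{i-1}-\log p_i$. Divide by $b_i$ and sum over $i>j$. For $i>j+1$, use $(\log p_i)/b_i\le1/b_{i-1}-1/b_i$. This gives, for $j<m$,
\begin{equation}\label{eq:tower}
\frac{\Delta_m}{b_m}\ge\frac1{b_j}\Big(\Delta_j-\frac{1+\log p_{j+1}}{p_{j+1}}\Big)\ge\frac{\Delta_j-1}{b_j}.
\end{equation}

We claim that $\Delta_j\to\infty$ along any fixed infinite sequence of primes. Fix $L$ and let $j\ge L$. For $1\le l\le L$, let $\mathcal A_l$ be the set of unordered pairs among the $b_j$ pixels whose smallest common block has size $b_l$. Define
\[
u_l=|\mathcal A_l|^{-1/2}\sum_{\{i,k\}\in\mathcal A_l}f(X_i)f(X_k),\qquad
v_l=|\mathcal A_l|^{-1/2}\sum_{\{i,k\}\in\mathcal A_l}f'(Y_i)f'(Y_k).
\]
Each $v_l$ is $W_j$-invariant. The $2L$ variables have mean zero and variance one, $\expect{u_lv_l}=\rho^2$, and all other covariances vanish. Together they form a normalized sum of $b_j/b_L$ i.i.d.\ vectors, one for each block of size $b_L$. The central limit theorem, the lower semicontinuity of relative entropy and \eqref{eq:invariant} give
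\[
\liminf_{j\to\infty}\Delta_j\ge-\tfrac L2\log(1-\rho^4).
\]
As $L$ is arbitrary, the claim follows.

Suppose now that $\Delta_m/b_m\to0$ along some list of finite prime sequences. Each value is positive, so $b_m\to\infty$. Pass to sublists so as to make $p_1$, then $p_2$, and so on, constant for as long as this is possible. If the process stops, we obtain a sublist with $p_1,\ldots,p_j$ constant and $p_{j+1}\to\infty$. Along it, \eqref{eq:tower} gives $\liminf\Delta_m/b_m\ge\Delta_j/b_j>0$. If it does not stop, we obtain an infinite prime sequence, each initial segment of which begins infinitely many members of the list. Choose $j$ with $\Delta_j\ge2$ for this sequence. By \eqref{eq:tower}, infinitely many members have $\Delta_m/b_m\ge1/b_j$. Both cases contradict the supposition.
\end{IEEEproof}

Put $I_0=I-c_0$. The next lemma bounds the rate and the error exponent of a nilpotent group. Part (b) adapts the straight-line argument of Shannon, Gallager and Berlekamp \cite{ShannonGB1967}.

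\begin{lemma}\label{lem:line}
Let $H\le\Sym(w)$ be nilpotent, with orbits of size at most $B$. The following hold, with implied constants depending only on $P$, $B$ and $\epsilon$.
\begin{enumerate}
\item[(a)] If $P_e(H)\le\epsilon<1$, then $\log|H|\le wI_0+O(\sqrt w)$.
\item[(b)] If $H\ne1$, then $-\log P_e(H)\le I\cdot\big(w-I_0^{-1}\log|H|\big)^++O(\sqrt w)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For a union $\Gamma$ of orbits, let $P^\Gamma$ be the law of $\bfZ_\Gamma$, and let $\mu_\Gamma$ be the product of the laws $\mu_{H^O}$ over the orbits $O\subseteq\Gamma$. The law $\mu_\Gamma$ is $H$-invariant. The variable $\jmath_\Gamma=\log(P^\Gamma/\mu_\Gamma)(\bfZ_\Gamma)$ is a sum of independent terms, bounded in terms of $P$ and $B$. By \eqref{eq:deficit} and Lem.~\ref{lem:deficit}, its mean is at most $|\Gamma|I_0$. Its variance is $O(w)$. Chebyshev's inequality and Lem.~\ref{lem:basic}(d), with $\Gamma=[w]$, give (a).

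For (b), choose a constant $a\ge\log4$ such that $\prob{\jmath_\Gamma>|\Gamma|I_0+a\sqrt w}\le\frac14$ for all $\Gamma$. Let $\Gamma$ be maximal subject to $|\Gamma|I_0\le\log|H|-2a\sqrt w$, or empty if there is no such set. Then
\begin{equation}\label{eq:rest}
w-|\Gamma|\le\big(w-I_0^{-1}\log|H|\big)^++O(\sqrt w).
\end{equation}
Let $\mathcal I$ be the set of configurations $\bfz$ on $\Gamma$ such that $P^\Gamma(h\bfz)<P^\Gamma(\bfz)$ for all $h\in H\setminus\{1\}$. Its $|H|$ translates are pairwise disjoint, so $\mu_\Gamma(\mathcal I)\le1/|H|$. If $\Gamma$ is empty, so is $\mathcal I$. Otherwise,
\[
P^\Gamma(\mathcal I)\le\tfrac14+e^{|\Gamma|I_0+a\sqrt w}/|H|\le\tfrac12 .
\]
So with probability at least $\frac12$, some $h\ne1$, chosen as a function of $\bfZ_\Gamma$, does not decrease the likelihood on $\Gamma$. The other pixels are independent of $\bfZ_\Gamma$. By Lem.~\ref{lem:pair}, $h$ does not decrease their likelihood either, with conditional probability at least $e^{-(w-|\Gamma|)I-O(\sqrt w)}$. Now apply Lem.~\ref{lem:basic}(c) and \eqref{eq:rest}.
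\end{IEEEproof}

\subsection{A Gap on Every Channel}

The nilpotent subgroup may couple different rows of an array, as an outer code would. The row group forces this coupling to be weak: it costs only $O(w)$ in log-order, however many rows there are. Each row must therefore be almost reliable on its own.

\begin{lemma}\label{lem:array}
Let $P_e(G)\le\epsilon<1$. Suppose that $G$ contains the row group of a $t\times w$ array $D$ with $t\ge5$, and a nilpotent subgroup $N$ that is normalized by the row group and preserves each row. Then there is a subgroup $H$ of the group induced by $N$ on a row such that
\[
|N^D|\le2^w|H|^t,\qquad(t-2)P_e(H)\le w\log4+\log\frac1{1-\epsilon}.
\]
\end{lemma}
\begin{IEEEproof}
For $a\ne b$, consider the group induced on row $a$ by the elements of $N$ that are trivial on row $b$. The row group is doubly transitive on rows and preserves columns. So this is the same subgroup $H\le\Sym(w)$ for all $a,b$. By \eqref{eq:nil}, $N$ induces a group of order at most $2^w$ on row $1$. The first inequality follows.

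Let $a\ge3$ and $h\in H$. Take $g\in N$ that is trivial on row $1$ and equals $h$ on row $a$. Let $\tau$ be the row permutation $1\to a\to2\to1$. Then $\tau g^{-1}\tau^{-1}\in N$ is trivial on row $a$, and equals $g^{-1}$ outside rows $1,2,a$. Hence $g\tau g^{-1}\tau^{-1}\in N$ equals $h$ on row $a$ and is supported on rows $1,2,a$.

Let $N^*\le N$ be generated by all these elements, and let $U$ be the group that it induces on the first two rows. Then $N^*$ is a subgroup of $U\times H^{t-2}$ that projects onto $H^{t-2}$. Its index is thus at most $|U|\le4^w$. By Lem.~\ref{lem:basic}(a),(b),
\[
1-\epsilon\le P_c(G)\le P_c(N^*)\le4^wP_c(H)^{t-2}\le4^we^{-(t-2)P_e(H)}.
\]
\end{IEEEproof}

We can now prove the main converse.

\begin{theorem}\label{thm:gap}
Let $c=\frac{c_0}2\big(1-\frac J{2I}\big)$. Then $c>0$, and $\overline R(\epsilon)\le I-c$ for every $\epsilon\in(0,1)$. Consequently, $P_e(G_n)\to1$ for every sequence of groups $G_n\le\Sym(n)$ with $\liminf\frac1n\log|G_n|>I-c$.
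\end{theorem}
\begin{IEEEproof}
Put $R_1=(I-J/2)/2$, which is positive by \eqref{eq:E}. Then $c=R_1c_0/I$, so $0<c\le\min\{R_1,c_0/2\}$.

Let $P_e(G)\le\epsilon$, and fix $\eta\in(0,c_0/2)$. Apply Lem.~\ref{lem:sparse} and Thm.~\ref{thm:structure}. Since $B$ does not depend on $w_0$, we may take $w_0$ large in terms of $P,B,\epsilon,\eta$. Call a $t\times w$ array of the family \emph{tall} if $\theta=(\log t)/w$ is at least $c_0/2$.

For a tall array $D$, take $H$ from Lem.~\ref{lem:array} and put $R=(\log|H|)/w$. We claim that
\begin{equation}\label{eq:tall}
R+\theta\le I-c+\eta .
\end{equation}
If $R\le R_1$, then \eqref{eq:cmk} gives $R+\theta\le R_1+J/2+\eta=I-R_1+\eta$, as required. Suppose that $R>R_1$. Lem.~\ref{lem:array} gives $\log t\le-\log P_e(H)+O(\log w)$. The group $H$ is nilpotent with orbits of size at most $B$, so Lem.~\ref{lem:line}(b) gives
\[
\theta\le I\,(1-R/I_0)^++\eta .
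\]
As $\theta>\eta$, the positive part is nonzero. Hence $R+\theta\le I-Rc_0/I_0+\eta\le I-c+\eta$, which proves \eqref{eq:tall}. Since $t\ge e^{c_0w_0/2}$ is large, we conclude that
\begin{equation}\label{eq:tallsum}
\log|N^D|+t\log t\le w\log2+tw(R+\theta)\le|D|(I-c+2\eta).
\end{equation}

Let $F$ be the union of the tall arrays, and put $n'=n-|F|$. Then $|N|\le|N_{(F)}|\prod_{D\ \rm tall}|N^D|$. The nilpotent group $N_{(F)}$ acts on $n'$ pixels, and has error probability at most $\epsilon$ by Lem.~\ref{lem:basic}. By Lem.~\ref{lem:line}(a), $\log|N_{(F)}|\le n'I_0+O(\sqrt n)$. The arrays that are not tall lie outside $F$, so they contribute at most $n'c_0/2$ to $\sum_jt_j\log t_j$. Substituting these bounds and \eqref{eq:tallsum} in Thm.~\ref{thm:structure}(c),
\begin{align*}
\log|G|&\le n'(I-c_0/2)+(n-n')(I-c+2\eta)+\eta n+O(\sqrt n)\\
&\le n(I-c+3\eta)+O(\sqrt n).
\end{align*}
Let $n\to\infty$ and then $\eta\to0$. The last assertion holds because $c$ does not depend on $\epsilon$.
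\end{IEEEproof}

Thms.~\ref{thm:ach}, \ref{thm:constant} and \ref{thm:gap} together give \eqref{eq:main}.

\begin{remark}
For $V>0$ and $\epsilon<\frac12$, condition \eqref{eq:source} requires every nonidentity element to move $\Omega(\sqrt n)$ pixels. The arrays of Thm.~\ref{thm:structure} then have width $\Omega(\sqrt n)$, so $\sum_jt_j\log t_j=o(n)$. Under this restriction a registrable group has rate at most $\frac13\log3+o(1)$, whether or not it is commutative.
\end{remark}

\subsection{Commutative Groups}

We return to the commutative model of \cite{RamanV2020}, where an exact counterpart of \eqref{eq:source} is available for some channels. For a finite commutative group $A$, let $C(A)$ and $\jmath_A$ refer to its regular action on $|A|$ pixels.

\begin{theorem}\label{thm:com}
Suppose that the maximum of $C(A)/|A|$ over finite commutative groups is attained only at $A=\ints_p$, with $p$ prime. Let $C_p$ and $V_p$ be the mean and variance of $\jmath_{\ints_p}(\bfZ)$. Then, for every $\epsilon\in(0,1)$,
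\[
\log M^*_{\rm com}(n,\epsilon)=\frac npC_p-\sqrt{\frac npV_p}\;Q^{-1}(\epsilon)+O(\log n).
\]
The hypothesis holds with $p=3$ whenever $C(\ints_3)>\frac32\log2$.
\end{theorem}
\begin{IEEEproof}
The last statement holds because $C(A)/|A|\le(\log|A|)/|A|\le\frac12\log2$ for $|A|\ne3$.

Comparison with the trivial group gives $C_p>0$. Also $\jmath_{\ints_p}=0$ when $\bfY$ is constant, so $V_p>0$. Let $S_m$ be a sum of $m$ independent copies of $\jmath_{\ints_p}(\bfZ)$, and put $\delta_m=mC_p-\sqrt{mV_p}\,Q^{-1}(\epsilon)$. By the Berry--Esseen theorem there is a constant $a$ such that, for large $n$ and all $0\le m\le n$,
\begin{equation}\label{eq:be}
\prob{S_m\le\delta_m-a}\le\epsilon-\frac1{\sqrt n},\qquad\prob{S_m>\delta_m+a}\le1-\epsilon-\frac2{\sqrt n}.
\end{equation}
For bounded $m$, both events are empty once $a$ is large.

For achievability, let $m=\lfloor n/p\rfloor$ and $\delta=\delta_m-a$. Let $\mathbb F_p^m$ act on $pm$ pixels by cyclic shifts, and write $\mu$ and $\jmath$ for $\mu_{\mathbb F_p^m}$ and $\jmath_{\mathbb F_p^m}$. Let $G$ be a uniformly random subspace of dimension $k$. It contains each nonzero vector with probability at most $p^{k-m}$. By Lem.~\ref{lem:basic}(c) and the invariance of $\mu$,
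\[
\expect{P_e(G)}\le\prob{S_m\le\delta}+p^{k-m}\sum_{g\in\mathbb F_p^m}\prob{\jmath(g\bfZ)>\delta}.
\]
The last term equals $p^k\mu(\jmath>\delta)\le p^ke^{-\delta}$. Take the largest $k$ with $p^k\le e^\delta/\sqrt n$, and use \eqref{eq:be}.

For the converse, choose $\kappa>0$ and $B$ so that $C(A)\le|A|(C_p/p-2\kappa)$ for $A\not\cong\ints_p$, and $\log|A|\le|A|(C_p/p-2\kappa)$ for $|A|>B$. A commutative group $G$ induces a regular group on each orbit. Let $m$ be the number of its orbits of size $p$, and let $\mu=\prod_O\mu_{G^O}$. The orbits of size $p$ contribute $S_m$ to $\log(P^n/\mu)(\bfZ)$. Except with probability $1/n$, the others contribute at most $(n-pm)(C_p/p-\kappa)+O(\log n)$. Here we use $\jmath_A\le\log|A|$ for orbits larger than $B$, and Hoeffding's inequality for the rest. If $P_e(G)\le\epsilon$, then Lem.~\ref{lem:basic}(d) and \eqref{eq:be} give
\[
\log|G|\le\frac npC_p-\sqrt{mV_p}\,Q^{-1}(\epsilon)-\kappa(n-pm)+O(\log n).
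\]
Finally, $0\le\sqrt{n/p}-\sqrt m\le(n-pm)/\sqrt{pn}$. For large $n$, the term $\kappa(n-pm)$ therefore absorbs the change from $m$ to $n/p$ under the square root.
\end{IEEEproof}

To see the size of these effects, let $X$ be uniform on $r$ grey levels. Let $Y=X$ with probability $1-\alpha$, and let $Y$ be uniform on the other levels otherwise. Then
\[
\sigma_1=\frac1r\Big(\sqrt{1-\alpha}+\sqrt{\alpha(r-1)}\Big)^2,\qquad\sigma_2=\dots=\sigma_r=\frac{1-\sigma_1}{r-1}.
\]
Take $r=256$ and $\alpha=0.1$. Lem.~\ref{lem:pair} gives $P_e(\ints_3)\le2e^{-3E_3}<0.006$. Fano's inequality then gives $C(\ints_3)>1.52$ bits, so Thm.~\ref{thm:com} applies with $p=3$. The best rates, in bits per pixel, are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Unstructured sets & $I\approx6.73$\\
Groups & between $2.73$ and $3.27$\\
Commutative groups & $C_3/3$, between $0.50$ and $0.53$\\
\hline
\end{tabular}
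\end{center}

Now fix $\alpha\in(0,1)$ and let $r$ grow. Then $J/2\le-\log\sigma_1\le\log(2/\alpha)$, whereas $I\ge(1-\alpha)\log r-\log2$. By Thm.~\ref{thm:constant}, for every constant $a>0$ there is a channel on which every sequence of groups with $a\log|G_n|\ge nI$ has error probability tending to one. So once exponentially large groups are allowed, no condition of the form $nI\ge a\log M+o(n)$ is sufficient on all channels, whatever constant replaces the $3$ of \eqref{eq:source}.

\section{Conclusion}\label{sec:conclusion}

For a fixed channel and exact recovery, the mutual information describes the registration of unstructured sets of permutations, but is never attained by groups. The best rate of a group exceeds $J/2$ by a positive amount that is at most $\frac13\log3$. The loss has two sources. Nilpotent groups leave a fixed amount of information per pixel unused, and row permutations prevent any substantial coding across rows.

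These results concern exponentially large groups, and do not restrict the polynomially many rigid motions of a planar image. The exact optimal rate remains open, as does the equality of $\underline R(\epsilon)$ and $\overline R(\epsilon)$. The constant $c_0$ comes from a compactness argument, and we have not estimated it. We have also not determined the commutative limit when the hypothesis of Thm.~\ref{thm:com} fails.

\end{document}
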